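# Training Embeddings Converge Like Held-Out Embeddings: Generalization from Dimension and Distance Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

The intrinsic dimension of a network's embeddings is a good empirical predictor of generalization. The Wasserstein argument proposed to explain this needs a sample that is independent of the network, so it does not bound the gap between training and test error. We remove the independence requirement. Suppose that replacing one training example changes the pairwise distances at some layer by at most $\beta$. We prove that the expected Wasserstein error of the training embeddings is at most $O(\log n)$ times the sum of the held-out error, $\beta$, and a term of order $n^{-1/2}$. It follows that every Lipschitz map on top of that layer, however it was trained, has generalization gap $\tilde O(n^{-1/d}+\beta)$. Here $d$ is the covering dimension of the $n$ training embeddings themselves. Existing stability bounds give $\beta\sqrt n$ or $\beta^{1/(d+1)}$ in place of $\beta$. The logarithm cannot be removed: for fixed $d>2$ and $\beta\ge n^{-1/d}$, the worst-case Wasserstein error has exact order $\beta\log(1/\beta)$.

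## 1. Introduction

Capacity bounds are usually vacuous for large networks, which has drawn attention to the geometry of what these networks learn. Hidden representations tend to lie near low-dimensional sets, and networks with lower-dimensional representations tend to have higher test accuracy (Ansuini et al., 2019).

Yu et al. (2026) explain this through distributional convergence. An empirical measure in dimension $d$ approaches its population at Wasserstein rate about $n^{-1/d}$, and Lipschitz downstream layers turn that rate into a risk bound. Their theorem concerns a fixed network and an independent sample. They note that training embeddings are not i.i.d., and they measure held-out embeddings instead.

This restriction matters. Let the label be a balanced binary function of a non-atomic input. Consider a predictor that returns the label on the training inputs and the opposite label elsewhere. Its output takes two values, its Wasserstein error is $O(n^{-1/2})$, and its Bayes predictor $z\mapsto1-z$ is exact and Lipschitz. Yet its training error is $0$ and its test error is $1$. Some property of training must therefore enter the bound.

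We show that it is enough to control $\beta_k$, the effect of one training example on the *pairwise distances* at layer $k$. For a network $F$ trained on the same sample that defines $\hat R_n$, with high probability,

$$
R(F)\;\le\;\hat R_n(F)+\tilde O\Big(\min_k\ \bar L_k\big(A_k\,n^{-1/d_k}+\beta_k\big)+n^{-1/2}\Big).
$$

Here $\bar L_k$ is the sensitivity of the loss to the layer-$k$ embedding, and $(A_k,d_k)$ describe the covering numbers of the training embeddings. We have suppressed the number of classes and the range of the loss. The layers after $k$ may be unstable, and no hypothesis class is specified for the layers before it.

The paper makes three contributions.

1. We prove a **transfer theorem** from held-out to training embeddings. It holds for every distribution and every bounded learned metric, with no assumption on dimension.
2. We derive a **generalization bound for trained networks** whose dimension is read from the training set. Dimension and stability enter additively.
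3. We prove a **matching lower bound** for the logarithmic factor in the transfer theorem, and determine the optimal dependence on $\beta$.

## 2. Related Works

**Classical Generalization Bounds.** Norm-based bounds control a fixed class of networks (Bartlett et al., 2017). Bounds for Lipschitz predictors adapt to the dimension of the sample when the metric is fixed in advance (Gottlieb et al., 2016). The latter setting is the case $\beta=0$ of our problem.

**Representation-Based Approaches.** Chuang et al. (2021) bound generalization by a transport distance between feature samples, with the feature map held fixed. Yu et al. (2026) obtain layer-wise bounds from the rates of Weed and Bach (2019). Göring et al. (2026) bound the risk of nearest-neighbor decoders using held-out points. In each case the evaluation points are treated as independent of the representation.

**Stability Bounds.** A single predictor with uniform stability $\beta$ and bounded loss has gap $O(\beta\log(1/\delta)+\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$. Nguyen-Cung and Nguyen (2026a) proved this, following Bousquet and Elisseeff (2002), Feldman and Vondrák (2019), and Bousquet et al. (2020). The bound is sharp (Dewasurendra, 2026; Nguyen-Cung and Nguyen, 2026b).

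Wasserstein distance involves all Lipschitz functions at once. On $[0,1]^d$, a union bound over an $\epsilon$-net of these functions costs $\epsilon+\beta\epsilon^{-d}$, which is at best $\beta^{1/(d+1)}$.

The closest earlier framework is that of Foster et al. (2019), who treat stable hypothesis sets, including a stable representation followed by a learned predictor. Their Rademacher bound has an additional term of order $\beta\sqrt n$, and its hypothesis set is retrained for each sign pattern. Their other bounds are useful for sets of small diameter, which excludes the set of all Lipschitz maps. In optimal transport, Hundrieser et al. (2023) prove limit laws for estimated costs that converge at rate $n^{-1/2}$ or are optimized over a fixed compact family.

**Origins of the Techniques.** The idea of bounding an exponential moment by counting fixed points of a random map is due to Nguyen-Cung and Nguyen (2026a). We develop a weighted version for multiplicative perturbations, which applies to functions concentrated on rare events. Our multiscale features are a smooth counterpart of the embedding of transport distance into $\ell_1$ (Charikar, 2002). They are related to the partitions of unity of Lee and Naor (2005), and their entropy telescopes across scales as in Fakcharoenphol et al. (2004). Our lower bound stably selects extreme features, a device also used by Dewasurendra (2026).

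## 3. Preliminaries

Examples $\xi=(x,y)$ lie in $\Xi=\mathcal X\times\{1,\dots,q\}$ and have law $P$. The training set is $S=(\xi_1,\dots,\xi_n)\sim P^n$, with $n\ge3$. We write $Pf=\int f\,dP$ and assume that all maps are jointly measurable. The letter $C$ denotes a universal constant that may change between lines. For a randomized algorithm we condition on its seed, which is independent of $S$.

### 3.1 Measures and Wasserstein distance

**Definition 3.1 (Wasserstein distance).** Let $P_U$ be the empirical measure of a sample $U$. For a bounded pseudometric $\rho$ on $\Xi$, put

$$
\mathcal W_\rho(\mu,\nu)=\sup\{\mu f-\nu f:\ f\text{ is 1-Lipschitz for }\rho\}.
$$

We only consider pseudometrics pulled back from a Polish metric space. By Kantorovich–Rubinstein duality, $\mathcal W_\rho$ is then the optimal transport cost between the images of $\mu$ and $\nu$.

**Definition 3.2 (Learned geometry).** A *learned geometry* of diameter $D$ assigns to each $S\in\Xi^n$ a pseudometric $\rho_S\le D$. Its *training discrepancy* and *held-out discrepancy* are

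$$
T(S)=\mathcal W_{\rho_S}(P_S,P),\qquad H_N(S)=\mathbb E_{V\sim P^N}\,\mathcal W_{\rho_S}(P_V,P).
$$

**Remark.** $T(S)$ is the largest generalization gap of any 1-Lipschitz loss built on the representation. Up to a factor of two, $H_N(S)$ is the expected distance between two held-out samples, the diagnostic of Yu et al. Averaging over subsamples shows that $H_n\le H_N$ for $N\le n$.

### 3.2 Network decomposition and distance stability

**Definition 3.3 (Layer geometries).** For $0\le k\le L$, write the trained network as $F=F_k\circ F_{\le k}$. The *encoder* $F_{\le k}$ takes values in a finite-dimensional normed space, and $F_k$ is the *tail*. Both depend on $S$. The geometry of layer $k$ is

$$
\rho_{k,S}(\xi,\xi')=\|F_{\le k}(x)-F_{\le k}(x')\|.
$$

If its diameter is $D_k$, the *class-wise geometry* equals $\rho_{k,S}$ when $y=y'$ and $D_k$ otherwise. We write $T_k^Y$ and $H^Y_{k,N}$ for the class-wise discrepancies, and $H_{k,N}$ for the held-out discrepancy of $\rho_{k,S}$.

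**Definition 3.4 (Distance stability).** Let $\beta^{(i)}$ be the supremum of $\|\rho_S-\rho_{S'}\|_\infty$ over training sets that differ only in example $i$. A learned geometry is *$\beta$-stable* if $\frac1n\sum_i\beta^{(i)}\le\beta$.

**Remark.** Two runs may differ by any isometry of the embedding space at no cost. Since the definition averages over $i$, some positions may be very influential, as early examples are in stochastic gradient descent (SGD).

### 3.3 Geometric complexity

**Definition 3.5 (Training dimension).** Let $\hat{\mathcal N}_k(r)$ be the least number of sets of diameter at most $r$ that cover the $n$ training embeddings at layer $k$. A pair $(A,d)$ with $d>2$ is *admissible* for that layer if

$$
\hat{\mathcal N}_k(r)\le(A/r)^d\qquad\text{for all }0<r\le D_k.
$$

**Remark.** The condition implies $A\ge D_k$. It holds automatically for $r\le An^{-1/d}$, so it involves only scales that the sample resolves.

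### 3.4 Risk and standing assumptions

The population risk is $R(F)=\mathbb E_P\,\ell(F(x),y)$. The empirical risk $\hat R_n(F)$ is the average loss **on the training set**.

**Assumption 3.6 (Bounded embeddings).** The geometry of layer $k$ has diameter $D_k<\infty$ and is $\beta_k$-stable. The choice $\beta_k=D_k$ is always allowed.

**Assumption 3.7 (Loss).** The loss takes values in $[0,B]$. For each $y$, the map $z\mapsto\ell(F_k(z),y)$ is $\bar L_k$-Lipschitz on the range of the encoder. The constant $\bar L_k$ may depend on $S$.

## 4. Main Theoretical Results

### 4.1 From held-out to training embeddings

**Theorem 4.1 (Transfer theorem).** *Consider a $\beta$-stable learned geometry of diameter $D$, and let $3\le N\le n$. Then*

$$
\mathbb E\,T(S)\le C\log N\,\Big(\mathbb E\,H_N(S)+\beta+\frac D{\sqrt N}\Big).
$$

*Moreover, for $0<\delta\le\frac12$, with probability at least $1-\delta$,*

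$$
T(S)\le C\log N\,\log\Big(\frac{\log N}{\delta}\Big)\Big(H_N(S)+\beta+\frac D{\sqrt N}\Big).
$$

**Remark.** The second inequality uses the held-out discrepancy of the network actually obtained. The learned geometry need not concentrate. When $\beta\gg n^{-1/2}$, independent training sets can produce entirely different geometries.

### 4.2 Dimension-dependent bound for trained networks

**Theorem 4.2 (Generalization of trained networks).** *Suppose Assumptions 3.6 and 3.7 hold. Let $0<\delta\le\frac12$ and $\Gamma=\log\big((L+1)\log n/\delta\big)$. With probability at least $1-\delta$, for all layers $k$ and all admissible pairs $(A_k,d_k)$ simultaneously,*

$$
T_k^Y\le C\,\Gamma\log n\,\Big(H^Y_{k,n}+\beta_k+\frac{D_k}{\sqrt n}\Big),\tag{1}
$$

$$
T_k^Y\le C\,\Gamma^2\log n\,\Big(\frac{d_k}{d_k-2}\,A_k\Big(\frac qn\Big)^{1/d_k}+\beta_k\Big),\tag{2}
$$

*and*

$$
|R(F)-\hat R_n(F)|\le\min_{0\le k\le L}\bar L_k\,T_k^Y+B\sqrt{\frac{q+\log(3/\delta)}n}.\tag{3}
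$$

*In addition, $H^Y_{k,n}\le4q\,(H_{k,n}+D_k/\sqrt n)$ for every $S$.*

**Remarks.**

- **No held-out data.** The dimension in (2) is computed from the unlabeled training embeddings and may be chosen after training.
- **Additivity.** Dimension does not multiply $\beta_k$ or change its exponent. Up to logarithms, the i.i.d. rate survives whenever $\beta_k\lesssim A_kn^{-1/d_k}$.
- **Arbitrary tails.** The tail enters only through $\bar L_k$. No regularity of the Bayes predictor is needed, and there is no Bayes error term.
- **Choice of layer.** The input layer has $\beta_0=0$ but may have large dimension. Later layers may have smaller dimension and depend more strongly on individual examples. One layer with a good balance suffices.

### 4.3 Final-layer simplification

At the output, distance stability follows from the usual stability of predictions.

**Corollary 4.3 (Final layer).** *Suppose that the outputs have diameter at most $D_L$, and that replacing one example moves every prediction by at most $\gamma$. Then (1) and (2) hold at $k=L$ with $\beta_L=2\gamma$.*

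**Remark.** Classical stability controls one loss chosen in advance. The corollary controls the whole joint distribution of predictions and labels, a form of the distributional generalization studied by Nakkiran and Bansal (2020). In particular, it covers every Lipschitz recalibration fitted on the same data.

### 4.4 Encoders trained by gradient descent

**Corollary 4.4 (SGD).** *Let the encoder be trained by minibatch SGD, with step sizes $\alpha_t$ of total $\tau$, on a per-example objective whose gradient is $s$-Lipschitz and has norm at most $G$. Suppose that the initialization, step sizes and batch indices do not depend on the data, and that $F_{\le k}(x)$ is $G'$-Lipschitz in the parameters for each $x$. Then Theorem 4.2 applies with*

$$
\beta_k=\frac{4GG'}{n}\cdot\frac{e^{s\tau}-1}{s}.
$$

*For a convex objective and $\alpha_t\le2/s$, it applies with $\beta_k=4GG'\tau/n$.*

**Summary.** Up to logarithms, the rate $n^{-1/d}$ holds for arbitrary Lipschitz tails as long as $e^{s\tau}\lesssim n^{1-1/d}$, or $\tau\lesssim n^{1-1/d}$ in the convex case. A bound containing $\beta\sqrt n$ loses this rate at $n^{1/2-1/d}$. Appendix A proves all results of this section.

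## 5. Lower Bounds and Examples

### 5.1 The logarithm is necessary

For a single stable predictor, the optimal bound has no factor $\log n$. For a stable representation, an error of order $\beta$ can occur at every spatial scale, and these errors add.

**Theorem 5.1 (Lower bound).** *Let $m\ge1$ and $n\ge24\cdot4^m$. There are a distribution and a Euclidean encoder whose geometry has diameter $1$, is $2^{1-m}$-stable, and satisfies*

$$
\mathbb E\,T(S)\ge\frac{m\,2^{-m}}{320}.
$$

*For every $S$, the encoder takes at most $2^m$ values, and for each $r\le1$ its range is covered by at most $2/r$ sets of diameter at most $r$.*

For $n\ge N=8^m$, this example has $H_N\le\frac12\sqrt{2^m/N}$, so $H_N+\beta+N^{-1/2}\le4\cdot2^{-m}$. The factor $\log N$ in Theorem 4.1 therefore has the optimal order.

**Corollary 5.2 (Optimal dependence on stability).** *Fix $d>2$. Consider all distributions and all $\beta$-stable encoders of diameter $1$ whose range always has covering numbers at most $(2/r)^d$ for $r\le1$. For $n\ge n_0(d)$ and $n^{-1/d}\le\beta\le\frac12$,*

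$$
\sup\ \mathbb E\,T(S)\asymp\beta\log(1/\beta),
$$

*with constants depending only on $d$.*

By duality, these lower bounds are generalization gaps of 1-Lipschitz tails. The term $n^{-1/d}$ is also necessary, since every $n$-point measure is at distance $\Omega(n^{-1/d})$ from the uniform law on a $d$-dimensional cube (Dudley, 1969).

### 5.2 Transfer fails for smaller classes of tails

One might hope to replace Wasserstein distance by the uniform deviation over a fixed class of tails. The analogue of Theorem 4.1 is then false.

Let $x$ be uniform on $\{1,\dots,M\}$, and let $\mathbf e_x$ be the standard basis vectors. For an $n$-tuple $U$, put $v_U=n^{-1/2}\sum_i\mathbf e_{u_i}$. Use the encoder $x\mapsto(\mathbf e_x,v_S)$ in $\ell_1$, so that one replacement moves each embedding by at most $2n^{-1/2}$. Take the 1-Lipschitz tails

$$
f_U(z,v)=\Big(\sum_{x\in\{u_1,\dots,u_n\}}z_x-\|v-v_U\|_1\Big)_+.
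$$

Every tail has population mean at most $n/M$, while $f_S$ has training mean $1$. A tail vanishes on all embeddings unless $U$ has fewer than $\sqrt n$ entries outside $S$. Its mean on $n$ distinct points outside $S$ is therefore at most $n^{-1/2}$. As $M\to\infty$, the training deviation tends to $1$, and the expected held-out deviation is at most $n^{-1/2}+o(1)$.

## 6. Discussion and Conclusion

Held-out Wasserstein distance is easy to measure, whereas generalization depends on its training counterpart. Theorem 4.1 connects the two through a quantity that depends only on learned distances. Section 5.2 shows that this connection uses the structure of the full Lipschitz class.

**Limitations.** Stability is a worst-case property of the algorithm and cannot be read from one trained network. We do not claim that it is small for long nonconvex training runs, and the constants are not intended for numerical certificates. The bounds match for $\beta\ge n^{-1/d}$. For smaller $\beta$, a factor of up to $\log n$ separates them, because we have not determined whether the logarithm must also multiply $H_N$.

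**Conclusion.** A trained network generalizes if some layer has low-dimensional training embeddings, stable pairwise distances, and a tail of moderate sensitivity. Reusing the training sample costs an additive term that is nearly linear in the stability.

## Impact Statement

This work is theoretical and introduces no data or deployed system.

## Appendix A. Supplement of Theoretical Results

**Roadmap.** Section A.1 shows that the training average of a positive function cannot fall far below its mean if each example changes the function by a small factor. Section A.2 constructs features of this kind at all scales. Section A.3 expands Lipschitz functions in these features and proves Theorem 4.1. Section A.4 passes from training dimension to held-out discrepancy, and Section A.5 proves the risk bounds.

### A.1 Lower tails for sample-dependent functions

A positive number or function $a_S$ is *$(\eta_i)$-regular* if $a_{S'}\le e^{\eta_i}a_S$ whenever $S$ and $S'$ differ only in example $i$. It is *$\eta$-regular* if this holds with every $\eta_i=\eta$. Sums preserve regularity, and quotients double its parameters.

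**Lemma A.1 (Weighted exponential inequality).** *Let $n\ge1$ and $\eta>0$. Suppose the function $u_S:\Xi\to(0,\infty)$ and the integrable weight $w_S>0$ are $\eta$-regular, and that $nPu_S\le1/(64\eta)$ for all $S$. Then*

$$
\mathbb E\Big[w_S\exp\big(n(P-P_S)u_S-nP\min(u_S,u_S^2)\big)\Big]\le5\,\mathbb Ew_S.
$$

*Proof.* **Step 1: A fixed-point problem.** Let $X_i,X_i'\sim P$ and $E_i\sim\mathrm{Exp}(1)$ all be independent. For $I\subseteq\{1,\dots,n\}$, let $S_I$ have $i$th entry $X_i'$ if $i\in I$ and $X_i$ otherwise. Put

$$
\zeta_i(I)=\big|\log\big(E_i/u_{S_I}(X_i)\big)\big|.
$$

Call the set $I$

- *consistent* if $I=\{i:E_i\le u_{S_I}(X_i)\}$;
- *small* if $|I|\le1/(2\eta)$;
- *isolated* if, for each integer $1\le j\le1/\eta$, fewer than $j$ indices satisfy $\zeta_i(I)\le j\eta$.

At most one set has all three properties. Indeed, suppose that $I\ne I'$ both do, and put $j=|I\triangle I'|\le1/\eta$. For $i\in I\triangle I'$, the number $E_i$ lies between $u_{S_I}(X_i)$ and $u_{S_{I'}}(X_i)$. These two values are within a factor $e^{j\eta}$. Thus $j$ indices have $\zeta_i(I)\le j\eta$, a contradiction.

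A small set satisfies $w_{S_I}\le\sqrt e\,w_{S_\emptyset}$. Hence

$$
\sum_I\mathbb E\big[w_{S_I}\mathbf 1\{I\text{ is consistent, small and isolated}\}\big]\le\sqrt e\;\mathbb Ew_S.\tag{4}
$$

**Step 2: Conditioning on the sample.** Each $S_I$ has law $P^n$. Condition on $S_I=S$ and write

$$
u=u_S,\qquad u_i=u(\xi_i),\qquad p=P(1-e^{-u}).
$$

The variables $(E_i)_{i\le n}$ and $(X_i)_{i\in I}$ are independent of $S_I$. So $I$ is consistent with conditional probability $p^{|I|}\prod_{i\notin I}e^{-u_i}$. The sum of these numbers over $I$ is

$$
Z(S)=\prod_i(p+e^{-u_i}).
$$

The left side of (4) therefore equals $\mathbb E\big[w_SZ(S)\,Q_S(\text{small and isolated})\big]$, for the following law $Q_S$. The pairs $(\mathbf 1\{i\in I\},\zeta_i)$ are independent, with $Q_S(i\in I)=p/(p+e^{-u_i})$. Given $i\in I$, the variable $\zeta_i$ is distributed as $|\log(E/u(X))|$ conditioned on $E\le u(X)$. Given $i\notin I$, it is distributed as $\log(E/u_i)$ conditioned on $E>u_i$.

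**Step 3: Small isolated sets are likely.** Let $v(z)=1-e^{-z}$. The inequality $p/(p+1-v)\le p+v$ for $v\in[0,1)$ gives

$$
Q_S(i\in I)\le Pu+u_i.
$$

Let $0<s\le1$. Concavity gives $v(e^{-s}z)\ge e^{-s}v(z)$, so $Q_S(\zeta_i\le s\mid i\in I)\le s$. By memorylessness,

$$
Q_S(\zeta_i\le s\mid i\notin I)\le(e^s-1)u_i\le2su_i.
$$

Suppose now that $P_Su\le Pu$, and put $\mu=nPu\le1/(64\eta)$. Then $\mathbb E_{Q_S}|I|\le2\mu$ and $\sum_iQ_S(\zeta_i\le s)\le4\mu s$. By Markov's inequality, $I$ fails to be small with probability at most $1/16$. By independence and a union bound, it fails to be isolated with probability at most

$$
\sum_{j\ge1}\frac{(j/16)^j}{j!}\le\sum_{j\ge1}(e/16)^j<\frac14.
$$

So $Q_S(\text{small and isolated})\ge\frac12$, and (4) yields

$$
\mathbb E\big[w_SZ(S)\mathbf 1\{P_Su\le Pu\}\big]\le2\sqrt e\;\mathbb Ew_S.
$$

**Step 4: From the product to the exponential.** We have $Z(S)\ge e^{-nP_Su}(1+p)^n$. The function $\log(2-e^{-z})$ is nonnegative on $[0,\infty)$, has value $0$ and slope $1$ at zero, and has second derivative at least $-2$. Jensen's inequality therefore gives

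$$
\log(1+p)\ge P\log(2-e^{-u})\ge Pu-P\min(u,u^2).
$$

Thus the exponential in the lemma is at most $Z(S)$. When $P_Su>Pu$, it is at most $1$. Since $2\sqrt e+1<5$, the lemma follows. ∎

For a function $\phi$ and i.i.d. $U_i\sim P$, define

$$
h_m(\phi)=\mathbb E_U\Big(\sum_{i=1}^m\phi(U_i)^2\Big)^{1/2}.
$$

Call a random variable $Y\ge0$ *tame* if $\mathbb Ee^Y\le40$.

**Lemma A.2 (Total deficit of a family).** *Let $(\phi_a)$ be a finite family of positive, uniformly bounded, $(\eta_i)$-regular functions depending on $S$. Suppose $\frac1n\sum_i\eta_i\le\eta$ with $\eta>0$. Put*

$$
G=\sum_a\big((P-P_S)\phi_a\big)_+,\qquad K=\sum_a\Big(\frac{h_n(\phi_a)}n+\eta P\phi_a\Big).
$$

*Then $G/(384K)$ is tame, and $\mathbb EG\le C\,\mathbb EK$.*

*Proof.* We use two facts about $h_m$. First, split $n$ samples into $\lfloor n/m\rfloor$ disjoint blocks of size $m$, discarding any remainder. Jensen's inequality for the Euclidean norm of the vector of block norms gives $h_n\ge\sqrt{\lfloor n/m\rfloor}\,h_m$. Hence

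$$
h_m\le\sqrt{2m/n}\;h_n\qquad(1\le m\le n).\tag{5}
$$

Second, suppose $h_m(u)\le1$. Symmetry, followed by Jensen's inequality in $U_2,\dots,U_m$, gives

$$
1\ge h_m(u)=m\,\mathbb E\frac{u(U_1)^2}{(\sum_iu(U_i)^2)^{1/2}}\ge mP\frac{u^2}{u+1}\ge\frac m2P\min(u,u^2).\tag{6}
$$

Group the indices as $I_0=\{i:\eta_i\le\eta\}$ and $I_l=\{i:2^{l-1}\eta<\eta_i\le2^l\eta\}$ for $l\ge1$. Their sizes satisfy $\sum_l2^ln_l\le3n$. For each nonempty group, set

$$
\sigma_{a,l}=h_{n_l}(\phi_a)+128\cdot2^l\eta\,n_lP\phi_a,\qquad
X_{a,l}=\frac1{\sigma_{a,l}}\Big(\sum_{i\in I_l}\big(P\phi_a-\phi_a(\xi_i)\big)\Big)_+.
$$

Let $\sigma=\sum_{a,l}\sigma_{a,l}$. By (5) and $n_l\le3n2^{-l}$, we have $\sum_lh_{n_l}\le9h_n$. Hence $\sigma\le384nK$. Also $nG\le\sum_{a,l}\sigma_{a,l}X_{a,l}$.

Each $\sigma_{a,l}$ is $(\eta_i)$-regular, because $h_m$ and $P$ are monotone and homogeneous. Condition on the examples outside $I_l$. The function $u=\phi_a/\sigma_{a,l}$ is then $2^{l+1}\eta$-regular, with $n_lPu\le1/(64\cdot2^{l+1}\eta)$ and $h_{n_l}(u)\le1$. Lemma A.1 and (6) give

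$$
\mathbb E\big[we^{X_{a,l}}\big]\le(1+5e^2)\,\mathbb Ew\le40\,\mathbb Ew
$$

for both $w=\sigma_{a,l}$ and $w=\sigma_{a,l}/\sigma$. The first choice gives $n\,\mathbb EG\le40\,\mathbb E\sigma$. The second choice and convexity give

$$
\mathbb Ee^{nG/\sigma}\le\sum_{a,l}\mathbb E\Big[\frac{\sigma_{a,l}}\sigma e^{X_{a,l}}\Big]\le40.\qquad∎
$$

**Corollary A.3 (One bounded function).** *Let $g_S$ take values in $[0,M]$. Suppose that replacing example $i$ changes it pointwise by at most $\gamma_i$, where $\frac1n\sum_i\gamma_i\le\gamma$ and $\gamma>0$. For either sign, there is a tame $Y$ with*

$$
\pm(P-P_S)g_S\le C\,(\gamma+M/\sqrt n)\,Y.
$$

*Proof.* Apply Lemma A.2 to $M+g_S$ or to $2M-g_S$. Each is $(\gamma_i/M)$-regular and has $K\le2M/\sqrt n+2\gamma$. ∎

### A.2 Multiscale features

**Motivation.** The usual proof of Wasserstein convergence counts points in nested cells. A small change of the metric can change those cells completely. We replace them by soft assignments to $N$ reference points, called anchors.

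Fix $b$ with $D/\sqrt N\le b\le D$. Put $\lambda_0=0$ and $\lambda_j=2^{j-1}/D$ for $j\ge1$. Let $J$ be the first index with $\lambda_J\ge1/b$. Then

$$
\sum_{j\le J}\lambda_j\le4/b,\qquad\Lambda:=J+2+8\log N\le C\log N.
$$

A *configuration* $\theta$ consists of numbers $t_c,\rho_{cc'}\in[0,D]$, indexed by $c,c'\le N$, with $\rho_{cc'}\le t_c+t_{c'}$. They represent the distances from one point to the anchors and the distances between anchors. Write $t=\min_ct_c$. Define

$$
\pi_\lambda(c)=\frac{e^{-\lambda t_c}}{\sum_{c'}e^{-\lambda t_{c'}}},\qquad
\phi_{j,c,c'}=\Big(\rho_{cc'}+\frac1{\lambda_j}\Big)\pi_{\lambda_j}(c)\,\pi_{\lambda_{j-1}}(c')\quad(1\le j\le J).
$$

Let $\phi$ be the vector of all these features. Put $\chi_j=\sum_{c,c'}\phi_{j,c,c'}$ and $\chi=\sum_j\chi_j$, so that $\chi\le2JD$.

**Lemma A.4 (Properties of the features).** *Let $\theta,\theta'$ be configurations, and let $\Delta=\|\theta-\theta'\|_\infty$. Quantities without an argument are evaluated at $\theta$.*

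*(a) We have $\sum_c\pi_{\lambda_J}(c)\,t_c\le t+b\log N$ and $b\sum_j\lambda_j\chi_j\le8t+\Lambda b$.*

*(b) We have $\phi_{j,c,c'}(\theta')\le e^{4\lambda_j\Delta}\phi_{j,c,c'}(\theta)$.*

*(c) We have $\|\phi(\theta)-\phi(\theta')\|_1\le10\Lambda(\Delta+t)$.*

*(d) There is a function $g$ of the configuration, $21\Lambda$-Lipschitz in the supremum norm, such that $\chi+t\le g\le\chi+11\Lambda t\le13\Lambda D$.*

*Proof.* (a) Put

$$
r(\lambda)=\sum_c\pi_\lambda(c)(t_c-t)=-\frac{d}{d\lambda}\log\sum_ce^{-\lambda(t_c-t)}.
$$

This function is nonnegative and nonincreasing, and $\int_0^\infty r\le\log N$. Hence $r(\lambda_J)\le(\log N)/\lambda_J\le b\log N$, which is the first claim.

Since $\rho_{cc'}\le t_c+t_{c'}$,

$$
\chi_j\le2t+s_j,\qquad s_j:=2r(\lambda_{j-1})+1/\lambda_j.
$$

We have $\lambda_1r(0)\le1$, and $\lambda_j\le4(\lambda_{j-1}-\lambda_{j-2})$ for $j\ge2$. Comparing the sum with the integral of $r$ gives

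$$
\sum_j\lambda_js_j\le2+8\log N+J=\Lambda.\tag{7}
$$

Together with $\sum_j\lambda_j\le4/b$, this proves the second claim.

(b) The three factors in a feature change by ratios at most $1+\lambda_j\Delta$, $e^{2\lambda_j\Delta}$ and $e^{2\lambda_{j-1}\Delta}$. Now use $2\lambda_{j-1}\le\lambda_j$.

(c) By (b), scale $j$ contributes at most $\min(1,4\lambda_j\Delta)\big(\chi_j(\theta)+\chi_j(\theta')\big)$. Use $t(\theta')\le t+\Delta$ and apply (7) to both configurations. The total is at most $2J(2t+\Delta)+8\Lambda\Delta$.

(d) Put $\tilde\chi(\theta)=\inf_{\theta'}\{\chi(\theta')+10\Lambda\|\theta-\theta'\|_\infty\}$. This function is $10\Lambda$-Lipschitz. By (c), it satisfies $\chi-10\Lambda t\le\tilde\chi\le\chi$. Take $g=\tilde\chi+(10\Lambda+1)t$. ∎

### A.3 Proof of Theorem 4.1

Put $b=\beta+D/\sqrt N$. Since $T\le D$, we may assume $b\le D$. Draw anchors $V=(v_1,\dots,v_N)\sim P^N$ independently of $S$. Associate with each $\xi$ the configuration

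$$
t_c=\rho_S(\xi,v_c),\qquad\rho_{cc'}=\rho_S(v_c,v_{c'}).
$$

All objects of Section A.2 now become functions of $\xi$ that depend on $S$ and $V$.

**Step 1: Decomposition.** Let $f$ be 1-Lipschitz for $\rho_S$, and put $f_j=\sum_c\pi_{\lambda_j}(c)f(v_c)$. The function $f_0$ is constant, and $|f-f_J|\le t+b\log N$ by Lemma A.4(a). Moreover,

$$
f_j-f_{j-1}=\sum_{c,c'}\frac{f(v_c)-f(v_{c'})}{\rho_{cc'}+1/\lambda_j}\;\phi_{j,c,c'}.
$$

The coefficients lie in $[-1,1]$ and do not depend on $\xi$. Taking the supremum over $f$ gives

$$
T\le\|(P-P_S)\phi\|_1+(P+P_S)t+2b\log N.
$$

Let $G_j=\sum_{c,c'}((P-P_S)\phi_{j,c,c'})_+$. The identity $|z|=2z_+-z$ shows that

$$
\|(P-P_S)\phi\|_1=2\sum_jG_j+(P_S-P)\chi.
$$

Lemma A.4(d) now yields

$$
T\le2\sum_{j=1}^JG_j+(P_S-P)g+12\Lambda\,Pt+2b\log N.\tag{8}
$$

**Step 2: Removing the dependence on the sample.** Condition on $V$. Replacing example $i$ changes every configuration by at most $\beta^{(i)}$. By Lemma A.4(b), the features at scale $j$ are $(4\lambda_j\beta^{(i)})$-regular. Apply Lemma A.2 with $\eta=4\lambda_jb$. It gives $G_j=384K_jY_j$ with $Y_j$ tame, and $\mathbb EG_j\le C\,\mathbb EK_j$, where

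$$
K_j=\frac1n\sum_{c,c'}h_n(\phi_{j,c,c'})+4\lambda_jb\,P\chi_j.
$$

Corollary A.3 and Lemma A.4(d) give $(P_S-P)g\le C\Lambda b\,Y_0$ with $Y_0$ tame.

**Step 3: Comparison with held-out samples.** Fix $S$ and $V$, and let $U,U'\sim P^n$ be independent. For any feature $\psi$, the triangle inequality, Jensen's inequality and Khintchine's inequality give

$$
h_n(\psi)\le\sqrt n\,P\psi+\mathbb E\Big(\sum_i\big(\psi(U_i)-\psi(U_i')\big)^2\Big)^{1/2}
\le\sqrt n\,P\psi+\sqrt2\,n\,\mathbb E|(P_U-P_{U'})\psi|.
$$

The last step uses that the differences are independent and symmetric.

The configurations of two points $\xi,\xi'$ differ by at most $\rho_S(\xi,\xi')$. Applying Lemma A.4(c) along an optimal matching of $U$ with $U'$ gives

$$
\|(P_U-P_{U'})\phi\|_1\le10\Lambda\big(\mathcal W_{\rho_S}(P_U,P_{U'})+P_Ut\big).
$$

The expectation of the right side is at most $10\Lambda(2H_N(S)+Pt)$. Combining this with $\chi\le2JD$ and Lemma A.4(a), we obtain

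$$
\sum_jK_j\le C\Lambda\big(H_N(S)+Pt+b\big).\tag{9}
$$

**Step 4: Removing the anchors.** Any transport from $P$ to $P_V$ moves each point at least to its nearest anchor. Thus $Pt\le\mathcal W_{\rho_S}(P_V,P)$, and $\mathbb E_V Pt\le H_N(S)$. Taking expectations in (8) and (9) proves the first claim.

Next, (8) and (9) give a universal $C_1$ with the following property. If $Pt\le2H_N(S)$ and $\max_{0\le j\le J}Y_j\le z$, then

$$
T(S)\le C_1\Lambda(1+z)\big(H_N(S)+b\big).
$$

Failure of this inequality is an event depending on $S$ alone. Given $S$, the event $Pt\le2H_N(S)$ has probability at least $\frac12$. The failure probability is therefore at most

$$
2\,\mathbb P\big(\max_jY_j>z\big)\le80(J+1)e^{-z}.
$$

Choose $z=\log(80(J+1)/\delta)$. ∎

### A.4 From training dimension to held-out discrepancy

We first recall the standard chaining estimate (Dudley, 1969).

**Lemma A.5 (Chaining).** *Let $\mu$ be a probability measure on a metric space of diameter at most $D$, with covering numbers $\mathcal N(r)$ defined by diameters. For $r_0>0$ and $r_j=2^jr_0$, the empirical measure of $n$ i.i.d. samples satisfies*

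$$
\mathbb E\,\mathcal W(\hat\mu_n,\mu)\le2r_0+\sum_{j\ge0:\ r_j<D}2r_j\sqrt{\mathcal N(r_j)/n}.
$$

*Proof.* Choose one representative in each set of a minimal cover at each scale, stopping when $r_j\ge D$. Send each point to a representative at level $0$, and each representative to one at the next level. The first move costs at most $2r_0$ for the two measures together. At level $j$, the expected $\ell_1$ difference between the two mass vectors is at most $\sqrt{\mathcal N(r_j)/n}$. That difference is moved a distance of at most $r_{j+1}$. ∎

The next lemma shows that a stable encoder cannot compress its training set while leaving fresh points spread out.

**Lemma A.6 (Training dimension suffices).** *Fix a layer and omit its index. For $0<\delta\le\frac12$, with probability at least $1-\delta$, every admissible pair $(A,d)$ satisfies*

$$
H_n^Y(S)\le C\log\Big(\frac{\log n}\delta\Big)\Big(\frac d{d-2}\,A\Big(\frac qn\Big)^{1/d}+\beta\Big).
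$$

*Proof.* **Step 1: A stable bound on the nearest-neighbor distance.** Let $R_1(x)\le\dots\le R_n(x)$ be the distances from the embedding of $x$ to the training embeddings, and put $R_{n+1}=D$. For $b>0$, define

$$
g_b(x)=\max_{1\le m\le n+1}\big(R_m(x)-(m-1)b\big).
$$

Then $R_1\le g_b\le D$. After example $i$ is replaced, the new distances satisfy $R_m'\le R_{m+1}+\beta^{(i)}$ for $m\le n$. By symmetry, $g_b$ changes by at most $b+\beta^{(i)}$.

Apply Corollary A.3 and a union bound over the grid $b=2^{-j}D$, $0\le j\le\log_2n$. With probability at least $1-\delta$, every grid value satisfies

$$
PR_1\le P_Sg_b+C\log\Big(\frac{\log n}\delta\Big)\Big(b+\beta+\frac D{\sqrt n}\Big).\tag{10}
$$

**Step 2: Its training average.** Let $(A,d)$ be admissible and put $r_*=An^{-1/d}$, so that $r_*\ge D/\sqrt n$. If $r_*>D$, the lemma is trivial. Otherwise choose a grid value $b\in[r_*,2r_*)$.

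Suppose $g_b(x_i)>b$, and let $m$ attain the maximum. Choose $s=2^jb$, with $j\ge0$, so that $s<R_m(x_i)\le2s$. Then $s<D$, $g_b(x_i)\le2s$ and $m-1\le2s/b$. At most $m-1$ training embeddings, counted with multiplicity, lie within distance $s$ of that of $x_i$.

So in a minimal cover at scale $s$, a set containing this embedding holds at most $2s/b$ training points. At most $2s\hat{\mathcal N}(s)/b$ indices can therefore give rise to a given $s$. Summing over scales and using $(A/b)^d\le n$,

$$
P_Sg_b\le b+\sum_{j\ge0}\frac{4(2^jb)^2}{bn}\Big(\frac A{2^jb}\Big)^d\le b+\frac{4b}{1-2^{2-d}}\le\frac{Cd}{d-2}\,r_*.\tag{11}
$$

**Step 3: Projection onto the training set.** Move each input to a training input with the nearest embedding, keeping its label. For the population and a fresh empirical measure together, this has expected cost $2PR_1$. In the class-wise geometry, the image has covering numbers at most $q\hat{\mathcal N}(r)$. Lemma A.5 with $r_0=A(q/n)^{1/d}$ gives

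$$
H_n^Y(S)\le2PR_1+\frac{Cd}{d-2}\,A\Big(\frac qn\Big)^{1/d}.
$$

Substitute (10) and (11). ∎

### A.5 Proofs of Theorem 4.2 and its corollaries

*Proof of Theorem 4.2.* The class-wise geometry has the same diameter and stability as $\rho_{k,S}$. At each layer, apply Theorem 4.1 with $N=n$ and Lemma A.6, each with failure probability $\delta/(3(L+1))$. This proves (1). Since $D_k/\sqrt n\le A_kn^{-1/d_k}$, it also proves (2).

Put $m_y=\inf_x\ell(F(x),y)\in[0,B]$. The function $\ell(F(x),y)-m_y$ takes values in $[0,\bar L_kD_k]$ and is $\bar L_k$-Lipschitz within each class. It is therefore $\bar L_k$-Lipschitz for the class-wise geometry. Hence

$$
|R(F)-\hat R_n(F)|\le\bar L_kT_k^Y+B\cdot\mathrm{TV},
$$

where $\mathrm{TV}$ is the total variation distance between the empirical and population label laws. Its mean is at most $\frac12\sqrt{q/n}$. By McDiarmid's inequality, it exceeds its mean by more than $\sqrt{\log(3/\delta)/(2n)}$ with probability at most $\delta/3$. This proves (3).

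For the last claim, fix $S$. Let $\mathcal F$ be the set of functions $\mathcal X\to[0,D_k]$ that are 1-Lipschitz for $\rho_{k,S}$. Let

$$
\mathfrak R=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\varepsilon_if(x_i')
$$

be its Rademacher complexity on fresh inputs. After adding a constant, a class-wise 1-Lipschitz function restricts to a member of $\mathcal F$ on each class. Symmetrize, split the sum by class, and restore the omitted terms by Jensen's inequality. This gives $H^Y_{k,n}\le2q\mathfrak R$. Centering each $f$ and introducing an independent sample gives $\mathfrak R\le2H_{k,n}+D_k/\sqrt n$. ∎

*Proof of Corollary 4.3.* Moving both endpoints by at most $\gamma$ changes a distance by at most $2\gamma$. The proofs of (1) and (2) use only the geometry of the layer in question. ∎

*Proof of Corollary 4.4.* We use the recursion of Hardt et al. (2016). Let $\omega_{t,i}$ be the weight of example $i$ in batch $t$, so that $\sum_i\omega_{t,i}=1$. For two runs differing in example $i$, the parameter distance satisfies

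$$
\Delta_t\le(1+s\alpha_t)\Delta_{t-1}+2G\alpha_t\omega_{t,i},\qquad\Delta_0=0.
$$

Embedding distances change by at most $2G'$ times the final parameter distance. Unrolling the recursion and summing over $i$ gives

$$
\sum_i\beta^{(i)}\le4GG'\sum_t\alpha_t\prod_{t'>t}(1+s\alpha_{t'})\le4GG'\,\frac{e^{s\tau}-1}s.
$$

In the convex case, a gradient step with $\alpha_t\le2/s$ is nonexpansive, so each factor $1+s\alpha_t$ is replaced by $1$. ∎

## Appendix B. Details of Section 5

### B.1 Proof of Theorem 5.1

**Step 1: The distribution.** For $1\le l\le m$, put

$$
g_l=2^l,\qquad \kappa_l=\Big\lceil\frac n2+\frac n{8g_l}\Big\rceil,\qquad p_l=\mathbb P\big(\mathrm{Bin}(n,\tfrac12)\ge \kappa_l\big),\qquad M_l=\lceil1/p_l\rceil.
$$

Then $0<p_l\le\frac12$. An input consists of $m$ blocks of independent fair bits, with $M_l$ bits in block $l$. There is a single class.

**Step 2: The encoder.** For each bit, count the training examples in which it equals $1$. In block $l$, let $j_l$ be the first index with the largest count. Let $\mu_l$ be the difference between the two largest counts, and put $a_l=\min(\mu_l,g_l)$. Define

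$$
\rho_S(x,x')=2^{-m}\max_{l\le m}\ a_l\,\mathbf 1\{x_{l,j_l}\ne x'_{l,j_l}\}.
$$

This is an ultrametric of diameter at most $1$ on at most $2^m$ classes of inputs. Each relation $\rho_S\le r$ is an equivalence relation, so $\rho_S^2$ is a finite nonnegative combination of indicators that a partition separates $x$ from $x'$. Concatenating rescaled one-hot codes for these partitions realizes $\rho_S$ as a Euclidean distance.

Fixing the selected bits in all blocks with $2^{l-m}>r$ gives a cover by at most $2/r$ sets of diameter at most $r$.

Replacing one example changes each count by at most $1$, and hence $a_l$ by at most $2$. If $j_l$ changes, then $\mu_l\le2$ both before and after the replacement. In either case the $l$th term of the maximum changes by at most $2$. The geometry is therefore $2^{1-m}$-stable.

**Step 3: Each block overfits with constant probability.** Fix $l$ and omit it from the notation. Since $n\ge24g^2$, we have $\kappa+2g\le n/2+n/(4g)$. For $\kappa\le j<\kappa+2g$, consecutive binomial probabilities therefore have ratio

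$$
\frac{n-j}{j+1}\ge1-\frac1g.
$$

As $(1-1/g)^g\ge\frac14$, the interval $[\kappa+g,\kappa+2g)$ has at least a quarter of the probability of $[\kappa,\kappa+g)$. So each count is at least $\kappa+g$ with probability at least $p/5$.

Call the block *good* if one count is at least $\kappa+g$ and all the others are below $\kappa$. The counts are independent, so the block is good with probability at least

$$
M\,\frac p5\,(1-p)^{M-1}\ge\frac15(1-p)^{1/p}\ge\frac1{20}.
$$

**Step 4: The scales add.** In a good block, $a_l=2^l$. The selected bit has training mean at least $\frac12+2^{-l}/8$ and population mean $\frac12$. Under every coupling of $P_S$ and $P$, it follows that

$$
\mathbb P\big(\rho_S\ge2^{l-m}\big)\ge2^{-l}/8.
$$

Integrate the tail of $\rho_S$ over the disjoint intervals $(2^{l-1-m},2^{l-m}]$. Each good block contributes at least $2^{-m}/16$ to the transport cost. Thus $\mathbb E\,T(S)\ge m2^{-m}/320$. ∎

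### B.2 Proof of Corollary 5.2

For the upper bound, take $N=\lceil\beta^{-d}\rceil$, which lies in $[3,n]$. Lemma A.5 with $r_0=2N^{-1/d}$ gives $H_N\le C_d\beta$ for a constant $C_d$ depending only on $d$. Also $N^{-1/2}\le\beta$ and $\log N\le Cd\log(1/\beta)$. Now apply Theorem 4.1.

For the lower bound, take $m=\lceil\log_2(2/\beta)\rceil$. Then $2^{1-m}\le\beta$ and $2^m\le4/\beta$. For large $n$, we have $24\cdot4^m\le384\,n^{2/d}\le n$. The encoder of Theorem 5.1 belongs to the stated class and satisfies

$$
\mathbb E\,T(S)\ge\frac{\beta\log_2(2/\beta)}{1280}.\qquad∎
$$
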